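# How Many Systems Can a Controller with Bounded Memory Co-stabilize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller memory is known to help in co-stabilization, but it is not known how much memory is needed. We study this question for $M$ generic real discrete-time systems with $n$ states and $m\le n$ inputs under linear time-invariant state feedback. A parameter count suggests that a memory depending only on the dimensions suffices for all $M<n+m$. We show that this is false, and that the limit is governed by Hurwitz's problem on sums of squares. For $m\le9$ and every $n\ge m$, such a memory exists if and only if $M\le\min\{n\circ m+1,\ n+m-1\}$, where $n\circ m$ is the Hopf–Stiefel number. With eight states and eight inputs, the limit is 9 rather than 15. The condition remains sufficient for every $m\le n$. For $m\le M$ up to this limit, we also show that the least memory for deadbeat co-stabilization is $n(M-m)/(n+m-M)$, up to an additive constant that depends only on $m$.

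## I. Introduction

Co-stabilization asks for one controller that stabilizes several systems. It is one of the factors behind the hardness of learning to stabilize [2], and it is a prerequisite for domain-randomized policy search [3]. Zeng, Ozay, and Sznaier [1] showed that linear dynamic state feedback co-stabilizes pairs that no static gain can handle. Their analysis covers two systems, and it leaves the required memory open. Nonlinear dynamic feedback handles every compact set of stabilizable systems with two controller states [4], so the question is specific to linear controllers.

We ask when the memory can be chosen from the dimensions alone, before the systems are known. The closest earlier work concerns generic simultaneous stabilization [5]–[7]. Ghosh and Byrnes [6] assign the poles of up to $\max\{m,\ell\}$ generic plants with $m$ inputs and $\ell$ outputs, with a bound on the controller order. They show that this number is optimal when $\min\{m,\ell\}=1$. Ghosh and Wang [7] reach $m+\ell-1$ generic plants of comparable degrees, again with order bounds. This suggests the answer $n+m-1$ for state feedback. However, state feedback plants are strictly proper, so they are not generic among proper plants, and we show that the answer changes.

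Our contributions, for $m\le n$, are the following.

- We construct open sets of systems on which the memory must grow at least linearly with the size of the state matrices. The construction starts from any sums-of-squares identity, and it can use far fewer than $n+m$ systems.
- We construct controllers of bounded memory for up to $\min\{n\circ m+1,n+m-1\}$ generic systems. This is the exact limit for $m\le9$.
- In this range, we determine the least memory for deadbeat co-stabilization up to an additive constant depending on $m$. We give a weaker lower bound for asymptotic co-stabilization.

The construction uses linearization at a dependent compensator, an idea of Wang that was developed in [7], [8]. The scaling argument in our lower bounds is in the spirit of [9]. Gaps between real and complex feedback are known for static output feedback of a single plant [10]. To our knowledge, the connection between controller memory and sums of squares is new.

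Section II gives the setup. Section III determines when bounded memory suffices, and Section IV bounds its size. Section V concludes. The proofs are in the appendix.

## II. Problem Setup

Consider $M$ real systems and one real controller with memory $p$:
$$
x_{t+1}=A_ix_t+B_iu_t,\qquad
\begin{cases}z_{t+1}=Fz_t+Gx_t\\ u_t=Hz_t+Kx_t,\end{cases}
\tag{1}
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $z_t\in\mathbb R^p$. Throughout, $1\le m\le n$ and $N:=n+m$. The closed-loop matrices are
$$
D_i=\begin{bmatrix}A_i+B_iK&B_iH\\ G&F\end{bmatrix}.
$$
The controller is *co-stabilizing* if every $D_i$ has spectral radius less than one. It is *deadbeat* if every $D_i$ is nilpotent. A property holds for *generic* tuples $(A_i,B_i)_{i=1}^M$ if it holds outside a proper algebraic subset.

**Definition 1 (Least memory).** Let $p^\star(M)$ be the least $p$ such that generic $M$-tuples have a co-stabilizing controller with memory $p$. Define $p^{\rm db}(M)$ in the same way for deadbeat controllers. The value is $\infty$ if no such $p$ exists.

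The controller may depend on the tuple, but its memory may not. Clearly $p^\star\le p^{\rm db}$, and both are nondecreasing in $M$.

**Definition 2 (Hurwitz and Hopf–Stiefel numbers).** The number $n*m$ is the least $s$ for which there are $E_1,\dots,E_s\in\mathbb R^{n\times m}$ with
$$
\sum_{a=1}^s(y^\top E_au)^2=\|y\|^2\|u\|^2\quad\text{for all }y\in\mathbb R^n,\ u\in\mathbb R^m. \tag{2}
$$
The number $n\circ m$ is the least $s$ such that $(x+y)^s=0$ in $\mathbb F_2[x,y]/(x^m,y^n)$. We set
$$
\kappa(n,m):=\min\{n\circ m+1,\ N-1\}.
$$

For example, quaternion and octonion multiplication give $4*4=4$ and $8*8=8$.

## III. Bounded Memory vs. Unbounded Memory

**Theorem 1.** If $M\le\kappa(n,m)$, then $p^{\rm db}(M)<\infty$. If $M\ge\min\{n*m+2,\ N\}$, then $p^\star(M)=\infty$. In particular, for $m\le9$,
$$
p^\star(M)<\infty\iff p^{\rm db}(M)<\infty\iff M\le\kappa(n,m).
$$
The same equivalences hold for larger $m$ whenever $n*m=n\circ m$ or $n\circ m\ge N-2$.

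**Table I.** Largest number of generic systems co-stabilizable with bounded memory.

| $(n,m)$ | $(4,3)$ | $(4,4)$ | $(5,4)$ | $(8,8)$ | $(9,8)$ | $(10,8)$ | $(16,8)$ |
|---|---|---|---|---|---|---|---|
| Parameter count $N-1$ | 6 | 7 | 8 | 15 | 16 | 17 | 23 |
| Exact value | 5 | 5 | 8 | 9 | 16 | 17 | 17 |

With eight inputs, a ninth state raises the limit by seven, while passing from ten to sixteen states does not raise it at all. Theorem 1 follows from Theorem 2, Proposition 1, and Theorem 3 below, together with the classical equality $n*m=n\circ m$ for $m\le9$.

### A. Systems That Exhaust Every Fixed Memory

**Theorem 2.** Let $M=n*m+2$. There are a nonempty open set $\mathcal O$ of $M$-tuples and a constant $c>0$ with the following property. For every $(A_i,B_i)_i\in\mathcal O$ and every $t\ge1$, any controller that co-stabilizes $(tA_i,B_i)_i$ has memory $p\ge ct-n$.

When $p$ is small compared with $t$, the closed-loop characteristic polynomials are nearly equal at real frequencies of order $t$. Identity (2) yields systems for which no real controller can keep them nearly equal.

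The next statement covers the case $n*m+2>N$. For $m=1$ it goes back to [6].

**Proposition 1.** For $M=N$, there is a nonempty open set of tuples that no controller (1) co-stabilizes.

### B. Co-stabilization up to the Limit

Our controller has high gain. Its leading part must create no fast pole in any of the $M$ loops. Such a part exists with rank at most two.

**Proposition 2.** Let $M\le\kappa(n,m)$ and $B_1,\dots,B_M\in\mathbb R^{n\times m}$. There are $d\in\{1,2\}$, matrices $U\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$ of rank $d$, and $\Phi\in\mathbb R^{d\times d}$ such that
$$
X_i:=\Phi+Y^\top B_iU\quad\text{is nilpotent for every }i. \tag{3}
$$
If $M\le n\circ m$, one can take $d=1$.

For $m\le M<N$, define
$$
p_0:=\frac{n(M-m)}{N-M},\qquad
\mu:=\begin{cases}0,&M<n,\\ m^2,&M\ge n.\end{cases}
$$

**Theorem 3.** Let $m\le M\le\kappa(n,m)$. For a generic $M$-tuple there is $p\le p_0+3m+2+m\mu$ such that controllers with memory $p$ can assign to $D_1,\dots,D_M$ any $M$ real monic characteristic polynomials of degree $n+p$.

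**Remark 1.** Over $\mathbb C$, condition (3) is solvable with $d=1$ for all $M<N$. The proof of Theorem 3 then gives controllers with complex coefficients for all $m\le M<N$. The gaps in Table I therefore arise because the controller is real.

## IV. The Size of the Least Memory

**Theorem 4.** Let $m\le M<N$.

- If deadbeat controllers with memory $p$ exist for a nonempty open set of $M$-tuples, then $p\ge p_0$.
- If generic $M$-tuples are co-stabilizable with memory $p$, then $M(n-m+1)\le Np+nm$. In particular, $p^\star(M)>M-3m$.

The bound $p\ge p_0$ is the usual parameter count for assigning *all* pole configurations. Theorem 4 shows that it is already necessary for the single deadbeat configuration. Together with Theorem 3, it gives
$$
p_0\le p^{\rm db}(M)\le p_0+m^3+3m+2,\qquad m\le M\le\kappa(n,m).
$$
Since $p_0=(M-m)+(M-m)^2/(N-M)$, we also get $p^\star(M)=M+O(m+M^2/n)$ for $m\le M\le n/2$. Thus, when $m\ll M\ll n$, each additional system costs about one controller state.

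## V. Conclusion and Future Work

For $m\le\min\{n,9\}$, we determined exactly how many generic systems can be co-stabilized with a memory that depends only on the dimensions. Two gaps remain. For $m\ge10$, the two bounds in Theorem 1 need not coincide. For $M$ close to $n$, our lower bound for asymptotic co-stabilization is much smaller than the deadbeat memory $p_0$.

## Appendix

### A. Preliminary Results

We use the following classical facts.

**Lemma 1 (Hopf, Stiefel, and others; see [11, Ch. 12]).** If a bilinear map $\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R^s$ satisfies $\beta(y,u)\ne0$ for all nonzero $y$ and $u$, then $s\ge n\circ m$. Moreover, $n\le n\circ m\le n*m$, and $n*m=n\circ m$ for $m\le9$.

**Lemma 2 (Rado [12]).** Let $\mathcal F_1,\dots,\mathcal F_M$ be sets of vectors such that $\bigcup_{i\in S}\mathcal F_i$ spans a space of dimension at least $e|S|$ for every $S$. Then one can choose $e$ vectors from each set so that all $eM$ vectors are linearly independent.

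We work with the delay variable $w$. For a controller (1), put $W(w)=w\big(K+wH(I-wF)^{-1}G\big)$. Then $W(0)=0$, and
$$
\det(I-wD_i)=\det(I-wF)\,\det\big(I-wA_i-B_iW(w)\big). \tag{4}
$$

Let $\mathcal V_k$ be the space of polynomial rows $l=(l_x,l_u)$ of length $n+m$ with $\deg l_x\le k$ and $\deg l_u\le k-1$. Define $l(\infty)$ as the row of coefficients of these top degrees. The rows of
$$
R_i(w)=[\,I-wA_i,\ -B_i\,]
$$
belong to $\mathcal V_1$, and $R_i(\infty)=-[A_i,B_i]$. A semicolon denotes vertical stacking.

Suppose that the $j$th row of the $m\times N$ matrix $L=[L_x,L_u]$ lies in $\mathcal V_{k_j}$, that $L_x(0)=0$, and that $L_u(0)$ is invertible. The observer-form realization of $L_u(w)u+w^{-1}L_x(w)x=0$ has memory $\sum_j(k_j-1)$, and by (4) it satisfies
$$
\det(I-wD_i)=\det[R_i;L]\big/\det L_u(0). \tag{5}
$$

### B. Proof of Theorem 2

Let $s=n*m$, and take $E_a$ as in (2). Polarizing (2) gives
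$$
\sum_a\big((E_a)_{jk}(E_a)_{j'k'}+(E_a)_{jk'}(E_a)_{j'k}\big)=2\delta_{jj'}\delta_{kk'}.
$$
Let $b_1,\dots,b_{s+1}\in\mathbb R^s$ be the vertices of a regular simplex, normalized so that $\sum b_i=0$ and $\sum b_ib_i^\top=I$. Put $B_i=\sum_ab_{ia}E_a$. Then $\sum_iB_i=0$, and for every $W\in\mathbb R^{m\times n}$,
$$
\sum_{i=1}^{s+1}\Big((\operatorname{tr}B_iW)^2+\operatorname{tr}(B_iWB_iW)\Big)=2\|W\|_F^2. \tag{6}
$$
Take $A_i=I$ for $1\le i\le s+1$, and add the system $(A_0,B_0)=(0,0)$. For tuples near this one and small $(w,W)$, define
$$
\varphi_i(w,W)=\log\frac{\det(I-wA_i-B_iW)}{\det(I-wA_0-B_0W)},\qquad 1\le i\le s+1.
$$
At the nominal tuple, expanding the logarithm and using (6) gives, for $w\ge0$,
$$
\sum_i\big(\varphi_i-\tfrac12\varphi_i^2\big)=-n(s+1)w-\|W\|_F^2+O\big(w^2+w\|W\|_F+\|W\|_F^3\big).
$$
For some $r\in(0,\frac12]$, all the determinants are positive on the box $\{0\le w\le r,\ \|W\|_F\le r\}$, and this expression is negative there except at the origin. Hence the $\varphi_i$ have no common zero on the compact part $\Sigma$ of the box where $w=r$ or $\|W\|_F=r$. By continuity, there are $c>0$ and a neighborhood $\mathcal O$ of the nominal tuple on which the determinants remain positive and $\max_i|\varphi_i|\ge2c$ on $\Sigma$.

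Suppose that a controller with memory $p$ co-stabilizes $(tA_i,B_i)_i$. The real rational path $w\mapsto(w,W(w/t))$ starts at the origin and reaches $\Sigma$ before meeting a pole. At that point, (4) gives
$$
\varphi_i=\log\det(I-wD_i/t)-\log\det(I-wD_0/t).
$$
The $n+p$ eigenvalues of each $D_i$ lie in the unit disk, and $w/t\le1/(2t)$. Each logarithm therefore has modulus at most $(n+p)/t$. Thus $2c\le2(n+p)/t$. ∎

### C. Proof of Proposition 1

Let $v(t)=(1,\dots,t^{n-1})^\top$ and $a(t)=(1,\dots,t^{m-1})^\top$. For distinct real $t_1,\dots,t_N$, put $v_i=v(t_i)$ and $a_i=a(t_i)/\prod_{j\ne i}(t_i-t_j)$. Divided differences of order $N-1$ annihilate polynomials of degree at most $N-2$. Hence $\sum_ia_i^\top Wv_i=0$ for all $W$.

We claim that $q(W)=\sum_ia_i^\top WS_iWv_i$ is negative definite for some $S_i\in\mathbb R^{n\times m}$. A related construction appears in [13]. If the claim fails, separation from the cone of definite forms gives real matrices $W_k$, not all zero, such that $\sum_kW_kv_ia_i^\top W_k=0$ for every $i$.

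Put $f_k(x,y)=a(x)^\top W_kv(y)$. The polynomial $\sum_kf_k(x,t)f_k(t,y)$ has degree at most $N-2$ in $t$ and vanishes at every $t_i$, so it is zero. Divide all the $f_k$ by the largest power of $x-y$ that divides them all. The identity persists. Setting $x=y=t$ then shows that $x-y$ still divides every $f_k$, a contradiction.

Take $A_i=2v_ie_1^\top$ and $B_i=S_i-\sigma^{-1}v_ia_i^\top$ with $\sigma>0$. By the matrix determinant lemma,
$$
\Psi(w,W):=\sum_i\frac{\sigma\det(I-wA_i-B_iW)}{\det(I-S_iW)}
=\sigma N\big(1-2w+w\,O(\|W\|)\big)+q(W)+O(\|W\|^3),
$$
with constants independent of $\sigma$. Choose $r$ small and then $\sigma$ small. Then $\Psi<0$ on the part of the box $\{0\le w\le1,\ \|W\|\le r\}$ where $w=1$ or $\|W\|=r$. This remains true for nearby tuples.

For a co-stabilizing controller, (4) shows that every numerator in $\Psi$ stays positive while the path $(w,W(w))$ remains in the box. So $\Psi>0$ where the path first reaches that part, a contradiction. ∎

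### D. Proof of Proposition 2

Put $s=M-1$, $\Delta_i=B_i-B_M$, and $\beta(y,u)=(y^\top\Delta_iu)_{i\le s}$. If $\beta(y,u)=0$ for some nonzero real $y$ and $u$, take $Y=y$, $U=u$, and $\Phi=-y^\top B_Mu$. By Lemma 1, this happens whenever $M\le n\circ m$.

Otherwise $s=n\circ m\le N-2$, so $e:=s-n$ satisfies $0\le e\le m-2$. We first note that $\binom{s-1}{n-1}$ is odd. In the ring of Definition 2, take the nonzero monomial of $(x+y)^{s-1}$ with the largest power of $y$. If that power were less than $n-1$, its product with $y$ would survive in $(x+y)^s$.

Consider matrices $U=[u_1,u_2]$ with orthonormal columns and unit vectors $(y_1,y_2,\lambda)\in\mathbb R^{2n+1}$. Put $Y=[y_1,y_2]$ and
$$
X_i=\lambda e_1e_2^\top+Y^\top\Delta_iU.
$$
Take the quotient by the three operations that change the sign of $(u_1,y_1,\lambda)$, of $(u_2,y_2,\lambda)$, and of $(y_1,y_2,\lambda)$. The result is an $\mathbb{RP}^{2n}$-bundle $\mathcal P$ over the manifold $\mathcal G$ of pairs of orthogonal lines $(\ell_1,\ell_2)$ in $\mathbb R^m$.

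The first two operations conjugate $X_i$, and the third negates it. Hence $(\operatorname{tr}X_i,\det X_i)_{i\le s}$ is a section of a bundle of rank $2s$ on $\mathcal P$. The determinants lie in a trivial summand, so the top Stiefel–Whitney class of this bundle is zero.

The section vanishes on $\mathcal Z=\{Y=0\}\cong\mathcal G$. At $\lambda=1$, its derivative normal to $\mathcal Z$ is
$$
(y_1,y_2)\mapsto\big(\beta(y_1,u_1)+\beta(y_2,u_2),\ -\beta(y_2,u_1)\big),
$$
which is injective. Its cokernel is isomorphic to $\mathcal C\oplus(\mathcal C\otimes\ell_1\otimes\ell_2)$, where $\mathcal C$ is the rank-$e$ cokernel of $\beta:\mathbb R^n\otimes\ell_1\to\mathbb R^s$.

Let $\xi_j$ be the first Stiefel–Whitney class of $\ell_j$. The total class of $\mathcal C$ is $(1+\xi_1)^{-n}$, so its top class is $\binom{s-1}{n-1}\xi_1^e=\xi_1^e$. The top class of the whole cokernel is therefore
$$
\xi_1^e\,\big(\xi_2^e+\text{terms of lower degree in }\xi_2\big).
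$$
It is nonzero, because the monomials $\xi_1^a\xi_2^b$ with $a\le m-1$ and $b\le m-2$ form a basis of $H^*(\mathcal G;\mathbb F_2)$.

Suppose that $\mathcal Z$ were the entire zero set. By the excess intersection formula, the top class of the bundle on $\mathcal P$ would be the push-forward of this nonzero class. The push-forward is injective, since $\mathcal Z$ is a section of $\mathcal P\to\mathcal G$. This is a contradiction.

So there is a zero with $Y\ne0$, and at this zero all $X_i$ are nilpotent. If $Y$ had rank one, the equations $\operatorname{tr}(\Delta_iUY^\top)=0$ would give a nontrivial zero of $\beta$. Thus $Y$ has rank two, and $\Phi=\lambda e_1e_2^\top-Y^\top B_MU$ satisfies (3). ∎

### E. Proof of Theorem 3

Fix $d\in\{1,2\}$ with $d\le m$, and take $d=1$ if $M<n$. Let $\mathcal U_d$ be the complex variety of all data $((A_i,B_i)_i,U,Y,\Phi)$ satisfying (3), with $U$ and $Y$ of rank $d$. It is irreducible, since it is a bundle over the triples $(U,Y,\Phi)$ whose fiber is the product of a vector space and $M$ nilpotent cones.

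Choose state and input bases in which $U=[I_d;0]$ and $Y=[I_d;0]$. Write the first $d$ rows of $B_i$ as $[X_i-\Phi,\ C_i]$ and the remaining rows as $B_i'$. Put
$$
L_*=\begin{bmatrix}-Y^\top&-\Phi&0\\0&0&I_{m-d}\end{bmatrix},
\qquad\text{so that}\qquad
L_*\begin{bmatrix}B_i\\ I\end{bmatrix}=\begin{bmatrix}-X_i&-C_i\\0&I\end{bmatrix}.
$$
At a generic point of $\mathcal U_d$, the left kernel of $X_i$ is spanned by one vector $\alpha_i$. The left kernel of the last matrix is then spanned by $a_i=(\alpha_i;C_i^\top\alpha_i)$. Moreover, any $m$ of the $a_i$ are independent, each $B_i$ is injective, and each pair $(A_i,B_i)$ is controllable.

Let $\mathcal L_k$ be the space of $m\times N$ matrices with rows in $\mathcal V_k$, and define
$$
\mathcal Q_{i,k}=\mathcal V_k/\{y(w)^\top R_i:\deg y<k\},\qquad
\Lambda_k:\mathcal L_k\to\bigoplus_i\mathcal Q_{i,k},\quad L\mapsto(a_i^\top L)_i.
$$
Note that $\dim\mathcal Q_{i,k}=n+mk$. Set
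$$
k_1=\max\Big\{1,\Big\lceil\frac{M(n-m)}{m(N-M)}\Big\rceil\Big\},\qquad k=k_1+\mu+2.
$$

**Lemma 3.** At a generic point of $\mathcal U_d$, the map $\Lambda_{k-1}$ is onto, and there is $L^0\in\ker\Lambda_k$ such that $L^0(0)=L_*$ and
$$
\operatorname{rank}[R_i(w);L^0(w)]=N-1\quad\text{for all }i\text{ and all }w\in\mathbb C\cup\{\infty\}.
$$
If the data are real, $L^0$ can be taken real.

*Proof.* The assertions do not depend on the choice of bases. Let the columns of $P_i(w)$ be a basis of $\ker R_i(w)$, and let $\mathcal N_w$ be the kernel of the map
$$
\mathbb C^{m\times N}\ni L\mapsto\big(a_i^\top LP_i(w)\big)_i\in\mathbb C^{mM}. \tag{7}
$$
This map fails to be onto exactly when $\sum_iP_iz_ia_i^\top=0$ for some $z_i\in\mathbb C^m$ that are not all zero. In the counts below, the $a_i$ are fixed and $j$ is the number of nonzero $z_i$.

*Step 1: (7) is onto at $w=0$.* With $T_i=[X_i,C_i]$, a relation means
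$$
\sum z_ia_i^\top=0,\qquad\sum T_iz_ia_i^\top=0,\qquad\sum B_i'z_ia_i^\top=0.
$$
The first equation forces $j>m$. It confines $z$ to a projective space of dimension $m(j-m)-1<m(n-1)$. For fixed $z$, the third equation imposes $m(n-d)$ independent conditions on the $B_i'$. So generic data admit no relation when $d=1$.

For $d=2$, let $\alpha_i^\perp\ne0$ satisfy $\alpha_i^\top\alpha_i^\perp=0$. We may add $\alpha_i^\perp r_i^\top$ to $T_i$ for any $r_i$ that annihilates $(\alpha_i^\perp;0)$. This preserves $a_i$ and the nilpotency of $X_i$. There are two cases.

- If at least $m$ of the $z_i$ are not multiples of $(\alpha_i^\perp;0)$, the second equation imposes at least $m$ further conditions, which is enough.
- Otherwise, the first equation determines $z$ from $j-m\le n-1$ scalars. The third equation is then enough when $n>2$, since $n-2<m(n-2)$. When $n=2$, this case cannot occur: the three $z_i$ are parallel, whereas the $\alpha_i$ are pairwise independent.

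*Step 2: the points $w\ne0$.* For arbitrary $\nu\times m$ matrices $P_i$ with $M\le\nu$, a fixed $z$ imposes $\nu\min\{j,m\}$ conditions, and $z$ varies in projective dimension $jm-1$. Relations therefore occur in codimension at least
$$
\min\{\nu-m+1,\ m(\nu-M)+1\}. \tag{8}
$$
For $\nu=N$ this is at least two.

Call $L\in\mathcal N_w$ *bad* if some $[R_i(w);L]$ has rank less than $N-1$. No $L$ is bad when $m=1$. For $m\ge2$, consider all pairs $((P_i)_i,L)$ for which (7) is onto and $L$ is in its kernel. The bad pairs have codimension at least two, as we see by fixing $L$ and counting the $P_i$.

- If $L$ has rank $m$, a further drop in the rank of $LP_i$ has codimension two.
- If the left kernel of $L$ has dimension $e$ with $0<e<m$, it contains $h\le e$ of the $a_i$. The codimension is $eN-(e-h)(m-e)-mh=e(n+e-h)\ge2$.
- The condition $L=0$ has codimension $m(N-M)\ge2$.

For $w\ne0$, including $w=\infty$, the map $A_i\mapsto\ker R_i(w)$ is a submersion into the Grassmannian. Indeed, $B_i$ is injective, so this kernel projects injectively to the state coordinates. Since $w$ varies in one dimension, generic $A_i$ have two properties. First, (7) is onto for every $w$. Second, the bad pairs $(w,L)$ with $w\ne0$ form a set of dimension less than $m(N-M)=\dim\mathcal N_w$.

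*Step 3: $\dim\operatorname{coker}\Lambda_{k_1}\le\mu$.* By semicontinuity, it suffices to check one choice of the $A_i$. Choose vectors $x_{il}$, $1\le l\le n-m$, that complete the columns of $B_i$ to a basis, and choose $w_{il}\ne0$. Define $A_i$ by $A_iB_i=0$ and $A_ix_{il}=x_{il}/w_{il}$. The following $M(n+mk_1)$ functionals factor through $\Lambda_{k_1}$:

- the coefficients of $a_i^\top L(w)[B_i;I]$;
- the values $a_i^\top L_x(w_{il})x_{il}$.

In the first group, each degree below $k_1$ contributes rank $mM$, by Step 1. In the top degree, the $m^2$ entries of $L_u$ are missing, so at most $m^2$ is lost. If $M<n$, nothing is lost, by (8) applied to the $B_i'$ with $\nu=n-1$.

The first group vanishes on the polynomials of degree less than $k_1$ with coefficients in $\mathcal N_0$. We show that the second group can be made independent on that space. Let $f(S)$ be the rank of $L\mapsto(a_i^\top L_x)_{i\in S}$ on $\mathcal N_0$. This map is injective when $|S|\ge m$. For generic data, $f$ is symmetric and submodular, so $f(S)\ge(N-M)\min\{|S|,m\}$.

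As $w$ and $x$ vary, the functionals $a_i^\top L_x(w)x$ with $i\in S$ therefore span a space of dimension $k_1f(S)\ge(n-m)|S|$. Lemma 2 gives an independent choice, and independence is an open condition. Thus $\Lambda_{k_1}$ has rank at least $M(n+mk_1)-\mu$.

*Step 4: choice of $L^0$.* Regard $\mathcal V_h$ as the space of sections of $\mathcal O(h)^n\oplus\mathcal O(h-1)^m$ on $\mathbb{CP}^1$. By Steps 1 and 2, the spaces $\mathcal N_w$ form a vector bundle $\mathcal N$, with
$$
\ker\Lambda_h=H^0(\mathcal N(h)),\qquad\operatorname{coker}\Lambda_h=H^1(\mathcal N(h)).
$$
By the Birkhoff–Grothendieck theorem, $\mathcal N$ is a sum of line bundles. So $\dim H^1(\mathcal N(h))$ decreases strictly in $h$ until it is zero, and it vanishes for $h\ge k_1+\mu=k-2$.

Hence $\Lambda_{k-1}$ is onto, and sections of $\mathcal N(k)$ take arbitrary values at any two distinct points. Consider the affine space of sections with $L^0(0)=L_*$. By Step 2, those that are bad at some $w\ne0$ lie in a proper algebraic subset. The value $L_*$ is not bad. For real data, the real sections are Zariski dense in this affine space. ∎

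*Choice of real data.* The map $((B_i)_i,U,Y,\Phi)\mapsto(X_i)_i$ is a submersion. By generic transversality, for a generic tuple of systems the map $(U,Y,\Phi)\mapsto(X_i)_i$ is transverse to every product of nilpotent orbits. Since $\mathcal U_d$ is irreducible, the solutions of (3) excluded by Lemma 3 form a set of less than the expected dimension. We impose these generic conditions for both admissible values of $d$.

Proposition 2 supplies a real solution. If $d=2$ and some $X_i$ vanish, transversality lets us move them to nonzero real nilpotent matrices. Near the resulting point, the real solutions form a manifold of the expected dimension. So one of them satisfies Lemma 3. At this point, the map from $(U,Y,\Phi)$ to the characteristic polynomials of the $X_i$ is a submersion.

*The controller.* Let $J=[\,0,\ \operatorname{diag}(I_d,0)\,]\in\mathbb R^{m\times N}$. Let $L\in\mathcal L_k$ vary near $L^0$, subject to the last $m-d$ rows of $L_x(0)$ being zero. For $\varepsilon\ne0$, put
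$$
L^\varepsilon=\operatorname{diag}\big((w/\varepsilon)I_d,\ I_{m-d}\big)L+J.
$$
By Appendix A, this defines a controller with memory
$$
p=m(k-1)+d\le p_0+3m+2+m\mu.
$$
Here we used $M(n-m)/(N-M)\le p_0+m$.

Write $\det[R_i;L+\tau J]=\sum_{j=0}^d\tau^jc_{ij}(w)$. Each $c_{ij}$ has degree at most $n+m(k-1)$. Fix real polynomials $\pi_i$ of degree at most $n+p$ with $\pi_i(0)=1$. By (5), the requirement $\det(I-wD_i)=\pi_i$ becomes
$$
\sum_{j=0}^d\varepsilon^jw^{d-j}c_{ij}(w)=\varepsilon^dc_{id}(0)\,\pi_i(w).
$$
The constant terms agree identically. If $d=2$, divide the equation for the coefficient of $w$ by $\varepsilon$. The resulting equations are polynomial in $(L,\varepsilon)$. At $\varepsilon=0$ they reduce to
$$
c_{i0}\equiv0,\qquad\text{and also }c_{i1}(0)=0\text{ if }d=2. \tag{9}
$$
The matrix $L^0$ solves (9). It remains to show that the derivative of (9) at $L^0$ is onto.

First vary $L(0)$ among the matrices
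$$
\begin{bmatrix}-Y^\top&-\Phi&0\\0&-V&I\end{bmatrix},\qquad\text{and put } U=[I;V].
$$
Then $\sum_j\tau^jc_{ij}(0)=\det(\tau I-X_i)$. Up to a change of basis in $\mathbb R^d$, these matrices cover all nearby $(U,Y,\Phi)$. By the submersion property, all the values $c_{ij}(0)$ with $j<d$ can be varied independently.

Next take $\delta L=wg$ with $g\in\mathcal L_{k-1}$, which leaves those values fixed. Let $L_i'$ consist of $m-1$ constant combinations of the rows of $L^0$ complementary to $a_i^\top L^0$. Up to a nonzero constant,
$$
\delta c_{i0}=w\det[R_i;\ a_i^\top g;\ L_i'].
$$
By Lemma 3, $[R_i;L_i']$ has full row rank everywhere, including at infinity. If $l\in\mathcal V_{k-1}$ and $\det[R_i;l;L_i']\equiv0$, full rank at the finite points makes $l$ a polynomial combination of these rows. Full rank at infinity then rules out any contribution from $L_i'$ and shows that $l=0$ in $\mathcal Q_{i,k-1}$.

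So this determinant maps $\mathcal Q_{i,k-1}$ injectively into the polynomials of degree less than $n+m(k-1)$. The dimensions are equal, so the map is bijective. Since $\Lambda_{k-1}$ is onto, all the remaining coefficients in (9) can be varied independently.

The implicit function theorem now gives a real solution $L$ for every small $\varepsilon\ne0$. ∎

### F. Proof of Theorem 4

**Case 1: deadbeat controllers.** Passing to a minimal realization preserves nilpotency and does not increase $p$. By semialgebraic selection, we may shrink the open set so that the controller is minimal, has constant memory $p$, and depends smoothly on the tuple. We may also assume that every $D_i$ has constant Jordan type. Each derivative $\delta D_i$ is then a commutator with $D_i$, so
$$
\operatorname{tr}(Z_i\,\delta D_i)=0\quad\text{whenever }Z_iD_i=D_iZ_i. \tag{10}
$$
On tuples $Z=(Z_i)_i$ of such commuting matrices, define $S(Z)=\sum_iZ_i\operatorname{diag}(B_i,I_p)$. We claim that $S$ is injective.

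Suppose that $S(Z)=0$, and sum (10) over $i$. The derivative of the controller drops out. Since all $\delta A_i$ and $\delta B_i$ are free, the blocks of $Z_i$ satisfy
$$
Z_i^{11}=0,\qquad HZ_i^{21}=0.
$$
Put $\widetilde Z_i=D_iZ_i=Z_iD_i$. Computing each block from one of these two products gives
$$
\widetilde Z_i=\begin{bmatrix}0&Z_i^{12}F\\ FZ_i^{21}&GZ_i^{12}+FZ_i^{22}\end{bmatrix},\qquad Z_i^{12}G=0.
$$
The sums of $Z_i^{12}$, $Z_i^{21}B_i$, and $Z_i^{22}$ vanish, so $S(\widetilde Z)=0$.

Iterating gives $HF^jZ_i^{21}=0$ and $Z_i^{12}F^jG=0$ for all $j$. Minimality implies $Z_i^{21}=0$ and $Z_i^{12}=0$. Commutation now gives $Z_i^{22}G=0$ and $Z_i^{22}F=FZ_i^{22}$, so $Z_i^{22}=0$. This proves the claim.

The domain of $S$ has dimension at least $M(n+p)$. Infinitesimal changes of the controller basis change each $D_i$ by a commutator. By minimality they give $p^2$ independent controller variations, and the image of $S$ annihilates all of them. Therefore
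$$
M(n+p)\le(n+p)(m+p)-p^2,
$$
which is the inequality $p\ge p_0$.

**Case 2: co-stabilizing controllers.** If a controller co-stabilizes $(tA_i,B_i)_i$, dividing its four matrices by $t$ gives spectral radii below $1/t$ for $(A_i,B_i)_i$. So every real tuple is a limit of tuples whose closed-loop spectral radii, with memory $p$, tend to zero.

Associate with a controller the vector $q(w)$ of maximal minors of $[-W(w)/w,\ I]$, multiplied by $\det(I-wF)$. It is polynomial of degree at most $p$ and satisfies the Plücker relations. The projective variety of such vectors has dimension $Np+nm$ [14]. Laplace expansion gives $\det(I-wD_i)=\langle q,r_i\rangle$, where $r_i$ is the vector of complementary minors of $[I-wA_i,-wB_i]$. Normalizing $q$ and passing to a limit, we obtain for every real tuple a nonzero $q$ such that each $\langle q,r_i\rangle$ is constant in $w$.

We show that, for fixed $q$, this condition has codimension at least $n-m+1$ in a fixed Zariski-open set of systems. Generic systems have controllability indices $\tau_j=\lfloor(n+j)/m\rfloor$, $0\le j<m$. They are parametrized, with fibers of constant dimension, by minimal polynomial bases $P(w)$ of $\ker[I-wA,-wB]$. These bases form an open subset of the $N\times m$ polynomial matrices with column degrees at most $\tau_j$ whose first $n$ rows vanish at zero.

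Write $q$ as $\gamma(w)$ times the minors of a polynomial $m\times N$ matrix $Q(w)$. The condition says that $\gamma\det(QP)$ is constant. Choose a constant $N\times m$ matrix $T$ with $\det(QT)\not\equiv0$.

For $f\in\mathbb C[\zeta]$ of degree at most $n-m$, let $C_f(w)$ represent multiplication by $f$ in the basis $1,\zeta,\dots,\zeta^{m-1}$ over $\mathbb C[w]$, where $w=\zeta^m$. Its column degrees are at most $\tau_j-1$, and $\det C_f\not\equiv0$ for $f\ne0$.

On the affine space $\{P+wTC_f\}$, the part of $\gamma\det(Q\,\cdot)$ of top degree in $f$ is $\gamma w^m\det(QT)\det C_f$. This is nonconstant in $w$ for every $f\ne0$. The solution set in this affine space therefore has no point at infinity, so it is finite. These affine spaces have dimension $n-m+1$, which proves the codimension bound.

The $M$ systems vary independently, and real tuples are Zariski dense. Hence $M(n-m+1)\le Np+nm$. For $M<N$, this gives $p>M-3m$. ∎
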